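\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Wt}{\overline{\mathcal{W}}}
\newcommand{\PR}{\mathcal{P}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Fam}{\mathcal{E}}
\newcommand{\proj}{\mathrm{Proj}}
\newcommand{\Mix}{\mathrm{Mix}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmu}{\pmb{\mu}}
\newcommand{\eps}{\epsilon}

\title{Projection Consistent Barycenters Are Mixtures}
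\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to average high-dimensional probability measures is to average their low-dimensional projections. Radon, sliced and projection robust Wasserstein barycenters all grew out of this idea. This paper determines every notion of barycenter for which the low-dimensional answers are the projections of one measure. We allow an arbitrary averaging rule on each $k$-dimensional subspace of $\R^d$, $k<d$, asking only that it leave identical inputs unchanged and send point masses to their weighted mean. If the answers always fit together, then the barycenter is a mixture, with fixed weights, of the inputs translated to a common mean. No continuity, symmetry or variational structure is assumed, and three lines in a plane already force the conclusion on those lines. The classification is stable. For $k\le d/2$ and inputs in the unit ball, a scheme that meets the requirements up to $\eps$ is within $O(\sqrt\eps)$ of such a mixture in every direction. The exponent is optimal, and the constant does not depend on the dimensions or on the number of measures. Finally, we show that exchanging the infimum and the supremum in the relaxed projection robust Wasserstein barycenter costs a factor of exactly $2$ in the worst case.
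\end{abstract}

\noindent\textbf{\textit{Keywords---}} Wasserstein Barycenter, Projection Robustness, Rigidity, Stability

\section{Introduction}

The Wasserstein barycenter (WB) \cite{AC} averages probability measures by moving their mass instead of superposing it. This makes it a standard tool for interpolating shapes and clustering distributions. In high dimension the WB is expensive to compute and to estimate, and a popular remedy is to work with projections. Radon and sliced barycenters \cite{RPDB,BRPP} use projections onto lines. Huang, Ma and Lai \cite{HML} use $k$-dimensional subspaces. They define the projection robust Wasserstein barycenter (PRWB) and relax it to a model (RPRWB) that solves an ordinary WB problem inside a subspace and then optimizes the subspace.

This approach raises a basic question. Every subspace has its own barycenter: \emph{are these barycenters the projections of a single measure?} If they were, the exchange of infimum and supremum in \cite{HML} would be free. The low-dimensional answer would also be an exact view of one high-dimensional average, whichever subspace an algorithm returned. For the WB the answer is known to be negative. One may hope to repair this with another ground cost, a regularizer, another divergence, or a learned rule. We prove that no such repair exists. Apart from aligning the means, a barycenter that is compatible with projections cannot move mass at all.

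\textbf{Related work:} The mismatch between projected barycenters and barycenters of projections was observed by Bonneel et al.\ \cite{BRPP}. Kitagawa and Takatsu \cite{KT} proved that sliced $p$-Wasserstein spaces in dimension $d\ge2$ are geodesic only for $p=1$, in which case mixtures are geodesics; see also \cite{PS}. Delon et al.\ \cite{DGS} reconcile incompatible projections by least squares, and Izzo et al.\ \cite{ISZ} preserve the WB cost with projections of dimension logarithmic in the support size. These results concern particular transport costs, whereas ours concern all averaging rules.

The closest classification theorems come from other areas. Gardner, Hug and Weil \cite{GHW} classified the operations on convex sets that commute with projections, and we ask their question for measures. McConway \cite{McC} and Wagner \cite{Wag} characterized mixtures among opinion pools; see \cite{DL} for extensions. They assume, or derive from compatibility with \emph{all measurable coarsenings}, that the pooled probability of an event depends only on its input probabilities. We have only linear maps, and the mass of an event may depend on the entire input laws, as it does for the WB. The rule that we arrive at violates their hypothesis. It is known in forecasting as the centered linear pool \cite{KK}.

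\textbf{Contributions:} We establish three results.

(i) We classify the projection consistent barycenters for all $1\le k<d$ (Theorem \ref{thm:exact}). The classification holds even for rules defined only on clouds of $n$ points, for any fixed $n\ge2$. For families of lines the threshold is exact: arbitrary rules fit together on linearly independent lines, and a single linear dependence forces mixtures on the lines involved.

(ii) We prove that the classification is stable, with the optimal exponent (Theorem \ref{thm:stable}). The bound is uniform in the number of measures and their support sizes. It applies to regularized barycenters and inexact solvers, and it extends the classification to rules defined only on smooth densities.

(iii) We quantify the relaxation in \cite{HML} (Theorem \ref{thm:gap}). Exchanging the infimum and the supremum loses at most a factor $2$, and no smaller constant is valid.

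\section{Optimal Transport and Projection Robust Barycenters}

Let $[m]=\{1,\dots,m\}$, let $\Delta^m$ be the probability simplex, and let $\Gr_k$ be the set of $k$-dimensional subspaces of $\R^d$. We write $\proj_E\mu$ for the image of $\mu$ under the orthogonal projector onto $E$, and $\theta_\#\mu$ for its image under $\langle\theta,\cdot\rangle$. The letter $C$ denotes an absolute constant that may change from line to line.

Let $\W$ and $\W_1$ be the Wasserstein distances of orders $2$ and $1$. To avoid moment assumptions, we also use the truncated metric on laws on $\R$,
\[
\Wt(\alpha,\beta)^2=\inf_{S\sim\alpha,\,T\sim\beta}\E\min\{|S-T|,1\}^2 .
\]
It satisfies $\Wt^2\le\W_1$ and $\Wt\le\W$, and $\W\le6\Wt$ for laws on $[-3,3]$. The projection robust Wasserstein distance \cite{PC,NR} is $\PR_k(\mu,\nu)=\sup_{E\in\Gr_k}\W(\proj_E\mu,\proj_E\nu)$.

Fix $m\ge2$ and weights $\omega\in\Delta^m$. For $\bmu=(\mu^1,\dots,\mu^m)$ with finite second moments, put
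\[
\Phi_E(\nu)=\sum_{l}\omega^l\,\W^2(\proj_E\mu^l,\proj_E\nu),\qquad V_E=\inf_\nu\Phi_E(\nu).
\]
The support of $\nu$ is unrestricted throughout. The relaxation in \cite{HML} passes through the three values
\[
\mathrm{PRWB}=\inf_\nu\sum_l\omega^l\PR_k^2(\mu^l,\nu)
\ \ge\ \mathrm{CPRWB}=\inf_\nu\sup_{E\in\Gr_k}\Phi_E(\nu)
\ \ge\ \mathrm{RPRWB}=\sup_{E\in\Gr_k}V_E ,
\]
where CPRWB is our name for the intermediate model with a common subspace.

\section{Projection Consistent Barycenters}

We consider two classes of \emph{admissible} inputs: all compactly supported probability measures, or all \emph{$n$-point clouds} $\frac1n\sum_{i=1}^n\delta_{x_i}$ for a fixed $n\ge2$, with repetitions allowed.

\begin{definition}\label{def:scheme}
Let $\Fam$ be a set of subspaces of $\R^d$. A \emph{scheme} on $\Fam$ assigns to each $E\in\Fam$ an arbitrary map $B_E$ from $m$-tuples of admissible measures on $E$ to probability measures on $E$. We consider three conditions.
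\begin{itemize}
\item[(U)] \emph{Unanimity:} $B_E(\rho,\dots,\rho)=\rho$.
\item[(C)] \emph{Consistency:} every admissible tuple $\bmu$ on $\R^d$ has a \emph{lift}, that is, a probability measure $\nu$ with $\proj_E\nu=B_E(\proj_E\bmu)$ for all $E\in\Fam$.
\item[(D)] \emph{Point masses:} $B_E(\delta_{a^1},\dots,\delta_{a^m})=\delta_{\sum_l\omega^la^l}$.
\end{itemize}
\end{definition}

Any barycenter that minimizes a weighted sum of divergences satisfies (U), provided the divergence is nonnegative and vanishes exactly on the diagonal. The WB satisfies (U) and (D). The next construction satisfies all three conditions.

\begin{definition}
Let $X^l\sim\mu^l$ have mean $a^l$, and let $L$ be an independent index with law $w\in\Delta^m$. The \emph{centered mixture} $\Mix_w(\bmu)$ is the law of
\begin{equation}\label{eq:mix}
X^L-a^L+\bar a,\qquad \bar a=\sum_l\omega^la^l .
\end{equation}
\end{definition}

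The centered mixture commutes with every linear map. If the inputs have a common mean, it equals $\sum_lw^l\mu^l$.

\begin{remark}
Couple $\proj_E\mu^l$ and $\proj_E\hat\mu^l$ optimally in \eqref{eq:mix}, and apply Jensen's inequality to the means. This gives
\[
\PR_k^2(\Mix_\omega(\bmu),\Mix_\omega(\hat{\bmu}))\le\sum_l\omega^l\PR_k^2(\mu^l,\hat\mu^l).
\]
So $\Mix_\omega$ inherits the sampling rates of $\PR_k$ \cite{NR,LZCCJ}, whose exponents depend on $k$ and not on $d$.
\end{remark}

\section{Rigidity Analysis}

This section states the exact and the approximate classification. All proofs are in the appendices.

\begin{theorem}\label{thm:exact}
Take either class of admissible inputs.
\begin{itemize}
\item[(a)] Let $1\le k<d$, and let a scheme on $\Gr_k$ satisfy (U) and (C). There is $w\in\Delta^m$ such that the lift of every tuple with a common mean is $\sum_lw^l\mu^l$. If (D) also holds, the lift of every tuple is $\Mix_w(\bmu)$.
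\item[(b)] Let a scheme on a set of lines satisfy (U) and (C), and let one of the lines, $E$, lie in the span of the others. There is $w\in\Delta^m$ such that $B_E=\Mix_w$ on tuples with a common mean, and on all tuples if (D) holds.
\item[(c)] On linearly independent lines, every scheme satisfies (C).
\end{itemize}
\end{theorem}

Thus one-dimensional WBs can always be assembled along $d$ independent directions, while $d+1$ directions in general position leave only mixtures. Conditions (U), (C) and (D) leave $w$ free, and symmetry in the inputs forces it to be uniform.

Numerical methods often restrict the support size of the barycenter. Generic $n$-point clouds with a common mean have $mn$ distinct atoms, so part (a) has an immediate consequence.

\begin{corollary}
Let a scheme on $\Gr_k$, $1\le k<d$, satisfy (U), (C) and (D) for $n$-point clouds. If all its lifts have fewer than $2n$ atoms, then there is a fixed $l$ such that the lift is always a translate of $\mu^l$.
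\end{corollary}

We turn to approximate schemes. Now the admissible inputs are all probability measures on the unit ball. Let (U$_\eps$), (C$_\eps$) and (D$_\eps$) be the conditions of Definition \ref{def:scheme} with each equality required only up to $\W_1$-distance $\eps$. A measure $\nu$ as in (C$_\eps$) is an \emph{$\eps$-lift}.

\begin{theorem}\label{thm:stable}
Let $1\le k<d$ and $\kappa=\lceil(d-1)/(d-k)\rceil$, so that $\kappa\le2$ when $k\le d/2$. Let a scheme on $\Gr_k$ satisfy (U$_\eps$) and (C$_\eps$). There is $w\in\Delta^m$ such that
\begin{equation}\label{eq:stable}
\sup_{\|\theta\|=1}\Wt\big(\theta_\#\nu,\ \theta_\#\Mix_w(\bmu)\big)\le C\sqrt{\kappa\eps}
\end{equation}
for every tuple $\bmu$ with a common mean and every $\eps$-lift $\nu$ of it. If (D$_\eps$) also holds, then \eqref{eq:stable} holds for every tuple. The exponent $1/2$ cannot be increased.
\end{theorem}

Centered mixtures of admissible inputs lie in the ball of radius $3$. If $\nu$ does too, then \eqref{eq:stable} gives $\PR_1(\nu,\Mix_w(\bmu))\le C\sqrt{\kappa\eps}$.

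Stability also shows that the obstruction is not caused by atoms. Let $\varphi_\delta$ be a smooth probability density supported in the ball of radius $\delta$.

\begin{corollary}\label{cor:smooth}
Let $B$ map $m$-tuples of smooth compactly supported densities on $\R^d$ to probability measures, and let $1\le k<d$. Suppose that $B(\mu,\dots,\mu)=\mu$, that $\proj_EB(\bmu)$ depends only on $\proj_E\bmu$ for each $E\in\Gr_k$, and that $B(\bmu*\varphi_\delta)\to B(\bmu)$ weakly as $\delta\to0$. Then there is $w\in\Delta^m$ such that $B(\bmu)=\sum_lw^l\mu^l$ on tuples with a common mean.
\end{corollary}

The main step behind these results involves only two variables and their sum. An \emph{array} $Y=(Y^1,\dots,Y^m)$ is a tuple of bounded real random variables, called its rows, and $\|Y\|=\max_l\|Y^l\|_\infty$. Operations on arrays act row by row. An array is \emph{unanimous} if its rows have the same law, and \emph{centered} if they have mean zero.

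A \emph{scalar rule} $F$ assigns to an array a law $F(Y)$ on $\R$ that depends only on the laws of the rows. We call $F$ \emph{$\eps$-additive} if the following hold for all arrays in its domain.
\begin{itemize}
\item[(A1)] $\W_1(F(Y),\law(Y^1))\le\eps$ when $Y$ is unanimous.
\item[(A2)] If $Y''=Y+Y'$, there are $S\sim F(Y)$, $S'\sim F(Y')$ and $S''\sim F(Y'')$ with $\E|S+S'-S''|\le\eps$.
\end{itemize}
We write $cF(Y)+b$ for the law of $cS+b$, where $S\sim F(Y)$. An optional third condition is
\begin{itemize}
\item[(A3)] $\W_1(F(2Y),2F(Y))\le\eps$.
\end{itemize}

\begin{theorem}\label{thm:scalar}
Let $0\le\eps\le1/2$, and let $F$ be $\eps$-additive on the arrays with $\|Y\|\le40$. There is $w\in\Delta^m$ such that
\[
\Wt^2\Big(F(Y),\sum_lw^l\law(Y^l)\Big)\le C\eps'
\qquad\text{for all centered $Y$ with $\|Y\|\le1/2$}.
\]
Here $\eps'=\eps\log(1/\eps)$, read as $0$ when $\eps=0$. If (A3) holds, one can take $\eps'=\eps$.
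\end{theorem}

\begin{remark}
In the language of forecasting, Theorem \ref{thm:scalar} concerns a rule that pools expert distributions for two quantities and for their total. If the rule respects unanimity and its three outputs are always nearly coherent, then it is nearly a linear pool on forecasts with equal means. This holds uniformly in the number of experts.
\end{remark}

\section{The Relaxation Gap of RPRWB}

Since the projected WBs do not fit together, a single measure must lose something on some subspaces. We now measure this loss.

\begin{theorem}\label{thm:gap}
For all inputs with finite second moments and every subspace $E$,
\begin{equation}\label{eq:two}
\Phi_E(\Mix_\omega(\bmu))\le2V_E .
\end{equation}
Moreover, $\mathrm{CPRWB}\le2\,\mathrm{RPRWB}$ and $\mathrm{PRWB}\le m\,\mathrm{RPRWB}$. Conversely, for every $c<2$ there are $k$, $d$ and two equally weighted point clouds with $\mathrm{CPRWB}\ge c\,\mathrm{RPRWB}>0$.
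\end{theorem}

The upper bounds use the familiar variance argument for barycenters supported on the inputs; compare \cite{Bor}. The substantive part is the converse, which requires control of all subspaces and all candidate barycenters at once.

In high dimension, rigidity is visible on a single generic input.

\begin{proposition}\label{prop:single}
Let $\mu^1,\dots,\mu^m$ be $n$-point clouds with mean zero, $n\ge2$. Suppose that their atoms span a space of dimension $m(n-1)$, and that $d\ge m(n-1)+k-1$. If $\Phi_E(\nu)\le M\,V_E$ for some finite $M$ and all $E\in\Gr_k$, then $\nu$ is a mixture of the $\mu^l$.
\end{proposition}

For example, take $\mu^l=\frac12(\delta_{e_l}+\delta_{-e_l})$ for $l=1,2$, with equal weights. On $E=\mathrm{span}(e_1,e_3,\dots,e_{k+1})$ we have $V_E=1/4$, while every mixture has $\Phi_E=1/2$. So for every $k<d$, no measure satisfies \eqref{eq:two} on all of $\Gr_k$ with a smaller constant.

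\section{Conclusion}

Centered mixtures are the only barycenters that respect unanimity and point masses and can be computed consistently from projections. Approximate consistency forces approximate mixtures. A method that both projects and interpolates must therefore give up consistency, or restrict its inputs, as in the spiked transport model \cite{NR}. For RPRWB, the exchange of infimum and supremum costs a factor $2$ in the worst case.

Two questions remain open. Theorem \ref{thm:stable} measures the distance to a mixture on lines, and we do not know the optimal exponent in $\PR_k$ for $k\ge2$. Our examples for the converse in Theorem \ref{thm:gap} have $k\to\infty$, and we do not know the worst ratio $\mathrm{CPRWB}/\mathrm{RPRWB}$ for fixed $k$.

\appendix

\section{Preliminaries on Arrays and Projections}

We enlarge probability spaces by independent variables when needed, and we glue couplings along common marginals. In particular, suppose that $Y=Y_1+\dots+Y_N$, with all terms and partial sums in the domain of $F$. Then (A2) yields $S\sim F(Y)$ and $S_i\sim F(Y_i)$ with $\E|S-\sum_iS_i|\le N\eps$.

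The following theorem keeps our constants independent of $m$.

\begin{theorem}[Kalton and Roberts \cite{KR}]\label{thm:KR}
Let $f$ be a real function on an algebra of sets, with $f(\emptyset)=0$ and $|f(A\cup A')-f(A)-f(A')|\le\eps$ for disjoint $A,A'$. There is a finitely additive real function $\lambda$ with $|f(A)-\lambda(A)|\le45\eps$ for all $A$.
\end{theorem}

The next lemma is an elementary relative of the decompositions in \cite{Kwa,MWW}.

\begin{lemma}\label{lem:four}
A centered array with $\|Y\|\le r$ is a sum of four unanimous arrays of norm at most $r/2$.
\end{lemma}

\begin{proof}
By scaling, take $r=1$. Let $U$ be uniform on $[0,1)$ and $\zeta$ a uniform sign, independent of each other and of $Y$. Put $N=\lfloor Y+U\rfloor$ and $U'=Y+U-N$. Each row of $U'$ is uniform on $[0,1)$. Each row of $N$ takes values in $\{-1,0,1\}$ and has mean zero. Hence each row of $\zeta_\pm=N\pm\zeta\one_{\{N=0\}}$ is a uniform sign. Finally,
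\[
Y=\tfrac12\zeta_++\tfrac12\zeta_-+(\tfrac12-U)+(U'-\tfrac12).\qedhere
\]
\end{proof}

For a vector $u$, let $Yu$ denote the tuple of laws of $Y^lu$, and define $Yu+Y'v$ similarly.

\begin{lemma}\label{lem:lines}
Let a scheme on $\Gr_k$ satisfy (C$_\eps$), $\eps\ge0$, for any of our input classes. Choose an $\eps$-lift $B(\bmu)$ of each tuple, and set $F_\theta(Y)=\theta_\#B(Y\theta)$ for unit $\theta$. Then every $\eps$-lift $\nu$ of $\bmu$ satisfies
\[
\W_1\big(\theta_\#\nu,F_\theta(\theta_\#\bmu)\big)\le2\kappa\eps .
\]
\end{lemma}

\begin{proof}
If $\theta\in E\in\Gr_k$, then $\theta_\#\nu$ and $\theta_\#B(\proj_E\bmu)$ are both within $\eps$ of $\theta_\#B_E(\proj_E\bmu)$. So projecting the inputs onto $E$ changes the $\theta$-marginal of a lift by at most $2\eps$.

Extend $\theta$ to an orthonormal basis, and cover the other $d-1$ vectors by $\kappa$ sets of size $d-k$. Their orthogonal complements $E_1,\dots,E_\kappa\in\Gr_k$ contain $\theta$, and $\proj_{E_\kappa}\cdots\proj_{E_1}=\proj_{\R\theta}$. Apply the first observation $\kappa$ times.
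\end{proof}

\section{Proof of Theorem \ref{thm:scalar}}

The plan is to build an auxiliary rule $G$ that is insensitive to the means of the rows. We show that $G$ acts as a mixture on indicators, then on all arrays with values in $[0,1]$, and finally that it agrees with $F$ on centered arrays.

Write $S\approx S'$ if $\E|S-S'|\le C\eps$, and $\alpha\approx\beta$ if $\W_1(\alpha,\beta)\le C\eps$. For a closed set $A$, write $\alpha\sqsubset A$ if $\int\dist(\cdot,A)\,d\alpha\le C\eps$. Lemma \ref{lem:four}, (A1) and (A2) give
\begin{equation}\label{eq:range}
F(Y)\sqsubset[-2r,2r]\qquad\text{if $Y$ is centered and $\|Y\|\le r\le2$}.
\end{equation}

\paragraph{Step 1: the auxiliary rule.}
Let $K=16$, and let $\xi$ be a uniform sign independent of the arrays under consideration. For $\|X\|\le2$, define
\[
G(X)=\law(|S|-K),\qquad S\sim F(\xi(K+X)).
\]
This is a scalar rule, and it satisfies (A1). For $c\in\{K,2K\}$, the array $\xi c$ is unanimous and $\xi X$ is centered. So \eqref{eq:range} gives
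\begin{equation}\label{eq:pm}
F(\xi(c+X))\sqsubset\{-c,c\}+\big[-2\|X\|,\,2\|X\|\big].
\end{equation}

If $|s|,|s'|\in[12,20]$ and $|s''|\in[28,36]$, then
\[
\big||s|+|s'|-|s''|\big|\le|s+s'-s''| .
\]
For $s,s'$ of equal sign this is the triangle inequality. Otherwise the left side is at most $12$ and the right side is at least $20$.

Let $X$, $X'$ and $X+X'$ have norm at most $2$, and apply (A2) to
\[
\xi(K+X)+\xi(K+X')=\xi(2K+X+X').
\]
By \eqref{eq:pm}, the three resulting variables can be moved into the above ranges at cost $C\eps$. Hence $|S|+|S'|\approx|S''|$. The case $X'=0$ shows that
\begin{equation}\label{eq:2K}
\law(|S''|-2K)\approx G(X)\qquad\text{for } S''\sim F(\xi(2K+X)).
\end{equation}
The general case, combined with \eqref{eq:2K} for $X+X'$, shows that $G$ satisfies (A2) with error $C\eps$. If $F$ satisfies (A3), then \eqref{eq:2K} for $2X$ also gives $G(2X)\approx2G(X)$ when $\|X\|\le1$.

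Call an array with values in $\{0,1\}$ an indicator. For an indicator $I$ and $0<h\le1$, we have
\begin{equation}\label{eq:Gsupp}
G(X)\sqsubset\big[-2\|X\|,\,2\|X\|\big],\qquad G(hI)\sqsubset\{0,h\}.
\end{equation}
The first statement is \eqref{eq:pm}. For the second, write
\[
\xi(K+hI)=\xi(K+h/2)+\xi(2I-1)h/2 .
\]
Both terms are unanimous, and every sum $\pm(K+h/2)\pm h/2$ has absolute value $K$ or $K+h$.

\paragraph{Step 2: $G$ nearly preserves $[0,1]$.}
Let
\[
\Lambda=\sup_{0\le X\le1}\int\dist(\cdot,[0,1])\,dG(X),
\]
which is finite by \eqref{eq:Gsupp}. We claim that $\Lambda\le C\eps'$.

Expand $X=\sum_{j=1}^N2^{-j}I_j+X_N$, with indicators $I_j$ and $0\le X_N\le2^{-N}$. Additivity and \eqref{eq:Gsupp} give $\Lambda\le CN\eps+2^{1-N}$ for every $N\ge1$. Hence $\Lambda\le C\eps\log(1/\eps)$.

Under (A3), write instead $2X=I+X'$, with $I$ an indicator and $0\le X'\le1$. Then
\[
2\int\dist(\cdot,[0,1])\,dG(X)-C\eps\le\int\dist(\cdot,[0,2])\,dG(2X)\le\Lambda+C\eps .
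\]
Taking the supremum gives $2\Lambda\le\Lambda+C\eps$, which proves the claim.

\paragraph{Step 3: the weights.}
For $p\in[0,1]^m$, let $I_p$ be an indicator with row means $p$. Let $q(p)$ be the mass that $G(I_p)$ gives to $[1/2,\infty)$. By \eqref{eq:Gsupp}, $G(I_p)\approx\Ber(q(p))$. Taking expectations in (A2) for disjoint indicators, and in (A1), gives
\[
|q(p+p')-q(p)-q(p')|\le C\eps\quad(p+p'\le\one),\qquad |q(t\one)-t|\le C\eps\quad(0\le t\le1).
\]

Fix $N$. For $A\subset[m]\times[N]$, let $p^l(A)$ be the fraction of row $l$ that lies in $A$. Apply Theorem \ref{thm:KR} to $f(A)=q(p(A))-q(0)$, and average $\lambda$ over permutations within rows. We obtain $v\in\R^m$ with $|q(p)-\langle v,p\rangle|\le C\eps$ on the grid $\{0,\frac1N,\dots,1\}^m$.

Test this at $p=\one$, and at the $0$--$1$ vector that marks the negative coordinates of $v$. Since $q\ge0$, it follows that $v$ is within $\ell_1$-distance $C\eps$ of some $w_N\in\Delta^m$.

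A general $p$ is a grid point plus a vector $p'$ with $0\le p'\le\one/N$, and
\[
0\le q(p')\le q(p')+q(\one/N-p')\le1/N+C\eps .
\]
Thus $|q(p)-\langle w_N,p\rangle|\le C\eps+2/N$. Let $w$ be a limit point of $(w_N)$. Then
\begin{equation}\label{eq:ber}
G(I_p)\approx\Ber(\langle w,p\rangle)\qquad\text{for all }p\in[0,1]^m .
\end{equation}

\paragraph{Step 4: from indicators to laws.}
Let $0\le X\le1$ and $\beta=\sum_lw^l\law(X^l)$. Let $\gamma$ be the image of $G(X)$ under clipping to $[0,1]$, so that $\W_1(\gamma,G(X))\le\Lambda$.

Fix $c\in[0,1]$, and put $I=\one_{\{X>c\}}$ and $X'=X+1-c-I$. The key point is that $0\le X'\le1$. Apply additivity of $G$ to both sides of $X+(1-c)=I+X'$, and use \eqref{eq:ber} and Step 2. We obtain $S\sim\gamma$ and $T\sim\Ber(\beta((c,1]))$ such that
\[
\E\,\dist(S+1-c-T,[0,1])\le C\eps' .
\]
The left side equals
\[
\E\big[(c-S)_+T+(S-c)_+(1-T)\big]=\E(S-c)_+-\E[(S-c)T].
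\]
Among couplings of the laws of $S$ and $T$, this is smallest for the monotone coupling. If $Q_\gamma$ and $Q_\beta$ are the quantile functions, we therefore have
\[
\int_0^1\Big[(c-Q_\gamma(u))_+\one_{\{Q_\beta(u)>c\}}+(Q_\gamma(u)-c)_+\one_{\{Q_\beta(u)\le c\}}\Big]du\le C\eps' .
\]
For fixed $u$, the bracket integrates over $c\in[0,1]$ to $\frac12(Q_\gamma(u)-Q_\beta(u))^2$. Hence $\W^2(\gamma,\beta)\le C\eps'$, and so
\begin{equation}\label{eq:Gmix}
\Wt^2(G(X),\beta)\le C\eps' .
\end{equation}

\paragraph{Step 5: returning to $F$.}
Let $Y$ be centered with $\|Y\|\le1/2$, and write $Y=A_1+\dots+A_4$ as in Lemma \ref{lem:four}. Take $\xi$ independent of the $A_i$, and put
\[
J=(1+\xi)/2,\qquad Z=J(K+Y),\qquad Z'=(1-J)(K+Y).
\]
Then $F(Z)=F(Z')$, since the two arrays have the same row laws.

We decompose $Z$ in two ways. First, $Z=JK+JY$. By \eqref{eq:range}, $F(Z)\approx\law(KT+R)$ for some $T\sim\Ber(1/2)$ and $|R|\le1$. Second, $Z=\sum_iJ(4+A_i)$ is a sum of unanimous arrays with values in $\{0\}\cup[3,\infty)$, so $F(Z)\sqsubset\{0\}\cup[3,\infty)$. On $\{T=0\}$, the distance from $KT+R$ to this set is $|R|$. Hence $\E[|R|(1-T)]\le C\eps$, and
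\[
F(Z)\approx\tfrac12\delta_0+\tfrac12\lambda\qquad\text{for some law $\lambda$ on $[15,17]$}.
\]

Apply (A2) to $Z+Z'=K+Y$. There are $S,S'\sim\frac12\delta_0+\frac12\lambda$ with
\[
\law(S+S')\approx F(K+Y)\approx K+F(Y)\sqsubset[15,17].
\]
If $S$ and $S'$ are both zero or both nonzero, their sum is at distance at least $13$ from $[15,17]$. This event therefore has probability at most $C\eps$. So $\law(S+S')$ is within $C\eps$ of $\lambda$ in total variation. Both laws lie in $[0,34]$, and we conclude that $K+F(Y)\approx\lambda$.

Now apply (A2) to $Z'+\xi(K+Y)=Z$. This gives another pair $S,S'\sim\frac12\delta_0+\frac12\lambda$ with
\[
\law|S-S'|\approx K+G(Y)\sqsubset[15,17].
\]
If both are zero or both are nonzero, then $|S-S'|\le2$. The same argument gives $K+G(Y)\approx\lambda$.

Therefore $F(Y)\approx G(Y)\approx G(Y+\frac12)-\frac12$. Applying \eqref{eq:Gmix} to $X=Y+\frac12$ completes the proof. \qed

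\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

Point clouds need a separate argument, because the proof above uses continuous laws. Let $\mathcal V$ be the space of real $m\times n$ matrices with equal row sums. We view these as arrays on the uniform probability space $[n]$. For a tuple $\sigma=(\sigma_1,\dots,\sigma_m)$ of permutation matrices and $z\in\R^n$, let $\sigma z$ be the unanimous array with rows $\sigma_lz$.

These arrays span $\mathcal V$. Indeed, they include the constants, and their differences generate all zero-sum vectors in any one row.

\begin{lemma}\label{lem:eval}
Let $\lambda$ be a linear form on $\mathcal V$ such that, for every $\sigma$, the map $z\mapsto\lambda(\sigma z)$ is a coordinate of $z$. Then there are $l$ and $i$ with $\lambda(Y)=Y^l_i$ for all $Y\in\mathcal V$.
\end{lemma}

\begin{proof}
Since $\lambda$ takes the value $1$ on the all-ones array, we can write $\lambda(Y)=\bar Y+\sum_l\langle\lambda_l,Y^l\rangle$. Here $\bar Y$ is the common row mean and $\lambda_l\perp\one$. The hypothesis says that $\sum_l\sigma_l\lambda_l$ always has the form $e_i-\one/n$. In particular, its norm does not depend on $\sigma$.

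Fix $l\ne j$, and average the squared norm over the other permutations. This shows that $\langle\sigma_l\lambda_l,\sigma_j\lambda_j\rangle$ is constant, and averaging over $\sigma_l$ shows that it is zero. The permutations of a nonzero vector in $\one^\perp$ span $\one^\perp$, so $\lambda_l=0$ or $\lambda_j=0$. Hence exactly one $\lambda_l$ is nonzero, and it equals some $e_i-\one/n$.
\end{proof}

\begin{lemma}\label{lem:clouds}
If $F$ is $0$-additive on $\mathcal V$, there is $w\in\Delta^m$ with $F(Y)=\sum_lw^l\law(Y^l)$ for all $Y\in\mathcal V$.
\end{lemma}

\begin{proof}
We first show that $F(Y)$ is concentrated on the entries of $Y$. For each decomposition $Y=\sum_\sigma\sigma z_\sigma$, additivity shows that $F(Y)$ is concentrated on the finitely many numbers $\sum_\sigma z_\sigma(i_\sigma)$, with $i_\sigma\in[n]$.

Let $t$ be an atom of $F(Y)$. The decompositions of $Y$ form a real affine space, which is not a finite union of proper affine subspaces. So one choice of $(i_\sigma)$ gives $\sum_\sigma z_\sigma(i_\sigma)=t$ for all decompositions. This expression then vanishes on all decompositions of $0$, and so defines a linear form $\lambda$ on $\mathcal V$. It satisfies $\lambda(Y)=t$ and $\lambda(\sigma z)=z(i_\sigma)$. By Lemma \ref{lem:eval}, $t$ is an entry of $Y$.

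Now choose $Z\in\mathcal V$ with distinct entries, and regard arrays as functions on $[m]\times[n]$. For $\tau>0$, there is a unique probability vector $p_\tau$ on this set with $F(\tau Z)=(\tau Z)_\#p_\tau$. Given $Y$, if $\tau$ is large, the equation
\[
Y(a)+\tau Z(b)=Y(c)+\tau Z(c)
\]
forces $b=c$ and $Y(a)=Y(b)$. Thus (A2) for $Y+\tau Z$ gives $F(Y)=Y_\#p_\tau$ for all large $\tau$.

Taking $Y=Z$ shows that $p_\tau=p_1$ for large $\tau$. So $F(Y)=Y_\#p_1$ for every $Y$. Permuting the entries within a row of $Z$ does not change $F(Z)$, so $p_1$ is constant on each row.
\end{proof}

\paragraph{Proof of (b).}
Let $\theta_0$ span $E$. Write $\theta_0=\theta_1+\dots+\theta_r$, where the $\theta_i$ are linearly independent vectors on other lines of the family. Necessarily $r\ge2$. Let $F_i$ be the rule $B_{\R\theta_i}$ written in the coordinate $\langle\theta_i,\cdot\rangle$. Choose $u,v$ with $\langle\theta_i,u\rangle=\one_{\{i=1\}}$ and $\langle\theta_i,v\rangle=\one_{\{i=2\}}$ for $i\in[r]$.

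Let $X$ be distributed as a lift of $Yu+Y'v$. By (U), $\langle\theta_i,X\rangle=0$ for $i\ge3$. Hence
\[
\langle\theta_1,X\rangle\sim F_1(Y),\qquad
\langle\theta_2,X\rangle\sim F_2(Y'),\qquad
\langle\theta_1,X\rangle+\langle\theta_2,X\rangle\sim F_0(Y+Y').
\]
Taking $Y'=0$ or $Y=0$ shows that $F_0=F_1=F_2$. So $F_0$ is $0$-additive.

For point clouds, Lemma \ref{lem:clouds} shows that $F_0$ is a mixture on centered arrays. For compactly supported inputs, apply Theorem \ref{thm:scalar} with $\eps=0$ to $Y\mapsto F_0(RY)/R$ for each $R\ge1$. The weights do not depend on $R$, because they are determined by one small centered array whose rows have disjoint supports.

Finally, let $t$ be the deterministic array of row means of $Y$. We have $F_0(t)=\delta_{\langle\omega,t\rangle}$, by (U) if the means agree and by (D) in general. Additivity gives $F_0(Y)=F_0(Y-t)+\langle\omega,t\rangle$, which is the centered mixture.

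\paragraph{Proof of (a).}
By Lemma \ref{lem:lines} with $\eps=0$, the rules $F_\theta$ form a scheme on the set of all lines, and lifts of the original scheme are lifts of this one. It inherits (U), and (D) when that is assumed. Part (b) applies to every line. For any two lines $\R\theta_1\ne\R\theta_2$, the identity $F_1=F_2$ above, with $\theta_0=\theta_1+\theta_2$, shows that their weights agree. The Cram\'er--Wold theorem now identifies the lift.

\paragraph{Proof of (c).}
If $\theta_1,\dots,\theta_r$ are independent, the map $x\mapsto(\langle\theta_i,x\rangle)_i$ has a linear right inverse. Push the product of the prescribed marginals forward by this inverse. \qed

\section{Proof of Theorem \ref{thm:stable} and Corollary \ref{cor:smooth}}

Here $\approx$ means that the $\W_1$-distance is at most $C\kappa\eps$. Since $\Wt\le1$, we may assume that $\kappa\eps$ is below a small absolute constant. Take $B$ and $F_\theta$ from Lemma \ref{lem:lines}. Each $F_\theta$ satisfies (A1) with error $2\eps$.

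Let $\theta,\theta'$ be unit vectors, and write $\theta'=c\theta+s\eta$ with $\eta\perp\theta$ a unit vector. For $\|Y\|\le1$, Lemma \ref{lem:lines} gives $\eta_\#B(Y\theta)\approx F_\eta(0)\approx\delta_0$. Hence
\begin{equation}\label{eq:scale}
F_{\theta'}(cY)\approx\theta'_\#B(Y\theta)\approx cF_\theta(Y),\qquad c=\langle\theta,\theta'\rangle .
\end{equation}
If two unit vectors have a nonnegative inner product, apply \eqref{eq:scale} to each of them, with their bisector as $\theta'$. Then $c\ge1/\sqrt2$, and we find that their rules agree up to $\approx$. Any two unit vectors have a nonnegative inner product with a common third one. Therefore $F_\theta\approx F_*:=F_{e_1}$ for all $\theta$. Using \eqref{eq:scale} again gives $F_*(cY)\approx cF_*(Y)$ for $|c|\le1$.

Let $\|Y\|,\|Y'\|\le1/2$ and $X\sim B(Ye_1+Y'e_2)$. By Lemma \ref{lem:lines}, $\law(X_1)\approx F_*(Y)$, $\law(X_2)\approx F_*(Y')$, and
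\[
\law(X_1+X_2)\approx\sqrt2\,F_*\big((Y+Y')/\sqrt2\big)\approx F_*(Y+Y').
\]
Thus $F(Y)=80F_*(Y/80)$ satisfies (A1)--(A3) on $\|Y\|\le40$, with error $C\kappa\eps$. Let $w$ be given by Theorem \ref{thm:scalar}.

Now fix $\bmu$, $\nu$ and $\theta$. Let $Y$ have row laws $\theta_\#\mu^l$ and row means $t$. We have $4F(t/4)\approx\delta_{\langle\omega,t\rangle}$, by (U$_\eps$) if the means agree and by (D$_\eps$) in general. Hence
\[
\theta_\#\nu\approx F_*(Y)\approx4F(Y/4)\approx4F\big((Y-t)/4\big)+\langle\omega,t\rangle .
\]
The array $(Y-t)/4$ is centered and has norm at most $1/2$. Theorem \ref{thm:scalar} gives \eqref{eq:stable}.

For sharpness, take $B_E=(1-\eps)\Mix_\omega+\eps\delta_0$. This scheme satisfies (C), (U$_\eps$) and (D$_\eps$). When all inputs equal $\delta_{e_1}$, the left side of \eqref{eq:stable} for the exact lift is $\sqrt\eps$, whatever $w$ is. \qed

\paragraph{Proof of Corollary \ref{cor:smooth}.}
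For arbitrary measures on the unit ball of $E$, define $B_E(\pmb\rho)=\proj_EB(\pmb\rho*\varphi_\delta)$. The tuples $\bmu*\varphi_\delta$ and $(\proj_E\bmu)*\varphi_\delta$ have the same projection onto $E$. So this scheme satisfies (C), with lift $B(\bmu*\varphi_\delta)$. It also satisfies (U$_\delta$).

Theorem \ref{thm:stable} supplies weights $w_\delta$. Let $\delta\to0$ along a sequence on which they converge. By the assumed continuity and the Cram\'er--Wold theorem, the claim holds for smooth inputs in the unit ball. Rescaling proves it on every larger ball, and the weights agree because the balls are nested. \qed

\section{Proof of Theorem \ref{thm:gap}}

\paragraph{Upper bounds.}
Fix $E$ and $\nu$. Glue optimal couplings to obtain $X^l\sim\proj_E\mu^l$ and $Y\sim\proj_E\nu$ with $\Phi_E(\nu)=\sum_l\omega^l\E\|X^l-Y\|^2$. Put $D_{lj}=\E\|X^l-X^j\|^2$. The variance identity gives
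\[
\tfrac12\sum_{l,j}\omega^l\omega^jD_{lj}\le\Phi_E(\nu).
\]
Let $Z$ be the variable \eqref{eq:mix} built from these $X^l$, with $w=\omega$. It has law $\proj_E\Mix_\omega(\bmu)$, and
\[
\E\|X^l-Z\|^2=\|a^l-\bar a\|^2+\sum_j\omega^j\big(D_{lj}-\|a^l-a^j\|^2\big)\le\sum_j\omega^jD_{lj}.
\]
Averaging over $l$ proves \eqref{eq:two}, and hence $\mathrm{CPRWB}\le2\,\mathrm{RPRWB}$.

Since $D$ is symmetric with zero diagonal, we also have $\omega^l\sum_j\omega^jD_{lj}\le\Phi_E(\nu)$ for each $l$. Hence $\omega^l\PR_k^2(\mu^l,\Mix_\omega(\bmu))\le\mathrm{RPRWB}$. Summing over $l$ gives $\mathrm{PRWB}\le m\,\mathrm{RPRWB}$.

\paragraph{The example.}
We use the principle that high-dimensional random matchings achieve the nearest-neighbor distance; compare \cite{Tal}. Fix a small $\delta>0$, and set
\[
s=\delta^4,\qquad d=k^2,\qquad n=\lceil s^{-k/2}\rceil,\qquad k\to\infty .
\]
Let $\mu^1,\mu^2$ be the empirical measures of two independent samples of size $n$ from $\mathcal N(0,I_d)$. Since $\log n=o(d)$, with probability $1-o(1)$,
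\begin{equation}\label{eq:orth}
\text{all $2n$ atoms have norm $(1+o(1))\sqrt d$ and pairwise cosines $o(1)$.}
\end{equation}

\paragraph{Every subspace has a cheap barycenter.}
Fix $E$, and let $x_i,y_j$ be the projected atoms. They are independent standard Gaussians in $E\cong\R^k$. Let $(X,Y)$ be standard Gaussian vectors with coordinatewise correlation $r=\sqrt{1-(1+\delta)s}$. Let $h$ be the density of their joint law with respect to the product law. By the law of large numbers, in probability,
\[
\tfrac1k\log h(X,Y)\to\tfrac12\log\tfrac1{(1+\delta)s},\qquad
\tfrac1k\|X-Y\|^2\to2(1-r)\le(1+2\delta)s .
\]
Let $g$ equal $h$ where $h\le ne^{-\delta k/4}$ and $\|x-y\|^2\le(1+3\delta)sk$, and let $g=0$ elsewhere. Under the product law, $\E g\to1$. Put $\pi_{ij}=g(x_i,y_j)/n^2$. Since $\E[g\mid x]\le1$,
\[
\E\Big|n\sum_j\pi_{ij}-1\Big|\le(\E g^2/n)^{1/2}+1-\E g=o(1),
\]
and the same holds for columns.

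Scale down the rows, and then the columns, whose sums exceed $1/n$, as in \cite{AWR}. This leaves a partial coupling of expected mass $1-o(1)$. Complete it arbitrarily. By the Cauchy--Schwarz inequality and Gaussian fourth moments, the completion has expected cost $o(k)$. So for large $k$,
\[
\E\,\W^2(\proj_E\mu^1,\proj_E\mu^2)\le(1+4\delta)sk .
\]

This distance is a $\sqrt{2/n}$-Lipschitz function of the sample. By Gaussian concentration, it exceeds its mean by $1$ with probability at most $e^{-n/4}$. The rank-$k$ projectors have a $(1/d)$-net in operator norm of size at most $(Cd)^{dk}=e^{o(n)}$. Under \eqref{eq:orth}, passing to the net changes the distance by $o(1)$. Therefore $\PR_k^2(\mu^1,\mu^2)\le(1+5\delta)sk$ with probability $1-o(1)$.

For two equally weighted measures, $V_E=\frac14\W^2(\proj_E\mu^1,\proj_E\mu^2)$. So we can fix a sample that satisfies \eqref{eq:orth} and
\begin{equation}\label{eq:upper}
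0<\mathrm{RPRWB}\le(1+5\delta)sk/4 .
\end{equation}

\paragraph{No single measure is cheap on all subspaces.}
Let $\Gamma$ be a $k\times d$ matrix with independent $\mathcal N(0,1/d)$ entries, and let
\[
A^l=\{\Gamma x:\ x\text{ is an atom of }\mu^l,\ \|\Gamma x\|\ge(1-\delta)\sqrt k\}.
\]
The expected mass of $A^l$ under $\Gamma_\#\mu^l$ tends to $1$. Put $s'=se^{-C_0\delta}$, for an absolute constant $C_0$ chosen below. We claim that, uniformly in $y\in\R^d$,
\begin{equation}\label{eq:far}
\min_{l=1,2}\ \mathbb P\big(\dist(\Gamma y,A^l)^2\le s'k\big)=o(1).
\end{equation}

If $\|y\|\le(1-3\delta)\sqrt d$, then $\|\Gamma y\|\le(1-2\delta)\sqrt k$ with probability $1-o(1)$. In that case the distance is at least $\delta\sqrt k>\sqrt{s'k}$.

Suppose that $\|y\|>(1-3\delta)\sqrt d$. By \eqref{eq:orth}, one of the two clouds has no atom within $\sqrt d/2$ of $y$. We use that cloud. Call an atom $x$ exceptional if $|\cos(x,y)|>\delta$. Any bounded number of normalized atoms have Gram matrix $I+o(1)$, so at most $2/\delta^2$ atoms are exceptional. With probability $1-o(1)$, each of them satisfies $\|\Gamma(x-y)\|\ge\sqrt k/4$.

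Let $\hat y=y/\|y\|$, and condition on $\Gamma\hat y$. With probability $1-o(1)$, its norm is within a factor $1\pm\delta$ of $\sqrt{k/d}$. Then $\|\Gamma y\|\ge(1-4\delta)\sqrt k$. For a nonexceptional atom $x$, the vector $\Gamma x$ is conditionally Gaussian. Its mean has norm at most $2\delta\sqrt k$, and its covariance is $vI_k$ with $|v-1|\le\delta$. On the ball of radius $\sqrt{s'k}$ about $\Gamma y$, its density is therefore at most
\[
(2\pi v)^{-k/2}\exp\Big(-\frac{(1-7\delta)^2k}{2v}\Big)\le(2\pi e)^{-k/2}e^{C_1\delta k/2},
\]
with $C_1$ absolute. This ball has volume at most $(2\pi es')^{k/2}$. Choose $C_0=C_1+1$. A union bound over the atoms gives probability at most $n(s'e^{C_1\delta})^{k/2}\le2e^{-\delta k/2}$. This proves \eqref{eq:far}.

Now let $\nu$ be arbitrary, and let $D^l=\{z:\dist(z,A^l)^2>s'k\}$. Mass moved between $A^l$ and $D^l$ pays at least $s'k$ per unit, so
\[
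\sum_{l=1}^2\W^2(\Gamma_\#\mu^l,\Gamma_\#\nu)\ge s'k\sum_{l=1}^2\Big[\Gamma_\#\nu(D^l)-\Gamma_\#\mu^l(\R^k\setminus A^l)\Big].
\]
The last sum is bounded, and by \eqref{eq:far} its expectation is at least $1-o(1)$. Also $\|\Gamma\|_{\mathrm{op}}\le1+o(1)$ with probability $1-o(1)$. So there is a realization of rank $k$ for which both bounds hold. Its row space $E$ satisfies $\Gamma=\Gamma\,\proj_E$, and hence
\[
\Phi_E(\nu)\ge(1-o(1))\,s'k/2 ,
\]
uniformly in $\nu$. Together with \eqref{eq:upper}, this gives $\mathrm{CPRWB}/\mathrm{RPRWB}\ge2e^{-C\delta}$ for large $k$. Since $\delta$ is arbitrarily small, the proof is complete. \qed

\section{Proof of Proposition \ref{prop:single}}

Let $H$ be the span of the atoms $x^l_i$. By a dimension count, $\theta\mapsto Y_\theta=(\langle\theta,x^l_i\rangle)_{l,i}$ is a bijection from $H$ onto the centered arrays in the space $\mathcal V$ of Appendix \ref{app:exact}.

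Suppose that $\theta\ne0$ and $Y_\theta$ is unanimous. Then the inputs have the same projection onto $\R\theta+H^\perp$, a space of dimension at least $k$. On its $k$-dimensional subspaces we have $V_E=0$, and hence $\Phi_E(\nu)=0$. It follows that $\nu$ is supported on $H$, and that $\theta_\#\nu=\theta_\#\mu^1$ for every such $\theta$.

Take $y$ in the support of $\nu$. Define a linear form on $\mathcal V$ by $\lambda(Y_\theta+c)=\langle\theta,y\rangle+c$ for $c\in\R$. For every $\sigma$ and $z$, the number $\lambda(\sigma z)$ is an entry of $z$. Since $\R^n$ is not a finite union of proper subspaces, $z\mapsto\lambda(\sigma z)$ is a coordinate. Lemma \ref{lem:eval} shows that $y$ is one of the atoms.

Finally, take a centered $z$ with distinct entries, and apply $\theta_\#\nu=\theta_\#\mu^1$ with $Y_\theta=\sigma z$. This gives
\[
\sum_l\nu(\{x^l_{i_l}\})=1/n\qquad\text{for all }i_1,\dots,i_m\in[n].
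\]
So $\nu$ gives equal mass to the atoms within each cloud, and it is a mixture. \qed

\end{document}
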